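# Achievable Impact Times and Directions in Three Dimensions under Field-of-View and Acceleration Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constant-speed vehicle with norm-bounded lateral acceleration must reach a stationary target while keeping it within an angle $\alpha<\pi/2$ of its velocity. We ask which pairs of impact time and impact direction can be achieved in three dimensions by any guidance law. We assume an ideal autopilot and a launch range of at least 20 minimum turning radii. A direction at angle $\theta$ from the initial line of sight then requires a range of at least $\rho(\theta)=2\sin\alpha\,\exp((\theta-\alpha)\cot\alpha)$ turning radii. We prove that if the range exceeds this value by 8 turning radii, the achievable times form a closed interval for every launch heading within the field of view, and we determine both ends. The upper end has a closed form and does not depend on the impact direction. The lower end is attained by a circular arc, a segment, a logarithmic spiral and a second circular arc. For $\alpha\ge48^\circ$ this covers every direction. For launches along the line of sight we solve the problem for every $\alpha$ and every direction. In the remaining cases we only confine the achievable times to an interval whose length is independent of the range.

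**Keywords:** Impact time, Impact direction, Three-dimensional engagement, Field-of-view constraint, Reachability.

## 1 Introduction

A vehicle flying at constant speed can delay its arrival, or change its direction of arrival, only by pointing away from the target. The field of view (FOV) limits how far it may point away, and the acceleration bound limits how quickly it can do so. Impact time and impact direction thus draw on the same resource. Before a guidance law is chosen, one should know which combinations of the two are possible at all.

Planar impact time control goes back to [2], and its combination with an impact angle to [3]. Kim and Kim [4] enforced an FOV bound by using the lead angle as a virtual input for a range error. Planar flights that turn to the FOV limit, hold it, and then turn onto the target are familiar from work on impact time [5] and impact angle [6].

In three dimensions, FOV-constrained laws exist for the impact time [7, 8] and for the impact direction [9, 10]. The scheme of [10] first aligns the velocity with the line of sight (LOS) and then flies in a second plane. Time and direction are controlled together in [11] and, with an FOV bound, in [12]. These works analyze particular laws. We know of no description of what all laws together can achieve under both constraints.

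Without an FOV bound, the question concerns curves of bounded curvature. Shortest paths and reachable sets were studied in the plane in [13, 14] and in space in [15, 16]. In the plane, the set of attainable lengths can have gaps [17]. Logarithmic spirals occur in shortest FOV-constrained paths of robots that can turn on the spot [18].

Our starting point is the paper of Samrat, Singh and Kumar [1], which extends [4] to three dimensions and gives a sufficient range of impact times. Its authors observe that infinitely many pairs of heading angles produce the same effective lead angle, and they use this freedom to select an octant for the trajectory. We show that the same freedom can steer the impact direction even when the lead angle is entirely committed to delay. The LOS moves on the unit sphere along a curve of prescribed length, and steering that curve is a second impact time problem with its own range error.

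The contributions are as follows. Lengths are in minimum turning radii, and the launch range is $r_0\ge20$.

- If $r_0\ge\rho(\theta)+8$, the achievable times for a direction at angle $\theta$ from the LOS are exactly an interval $[T_{\min},T_{\max}]$, for every launch heading within the FOV. If $r_0<\rho(\theta)$, there are none.
- Under the same margin, $T_{\max}$ equals the largest impact time with the direction left free. Prescribing the direction costs no delay.
- Under the same margin, we identify a globally shortest flight. It has at most four pieces and lies in two planes.
- For launches along the LOS, the achievable set is determined without any margin.

These results concern the existence of flights. We do not design a robust feedback law.

Section 2 states the problem. Section 3 derives the longest and shortest flights and then the achievable set. Section 4 evaluates the results for the engagement of [1], and Section 5 concludes.

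## 2 Problem Formulation

Let the vehicle have speed $V_{\rm m}$ and lateral acceleration of norm at most $A_{\max}$. We measure length in units of $V_{\rm m}^2/A_{\max}$ and time in units of $V_{\rm m}/A_{\max}$. With the target at the origin, the kinematics are
$$\dot{\mathbf x}=\mathbf v,\qquad |\mathbf v|=1,\qquad |\dot{\mathbf v}|\le1\ \text{ a.e.},\tag{1}$$
where $\mathbf v$ is Lipschitz. Put $r=|\mathbf x|$ and $\mathbf n=\mathbf x/r$, and let $\sigma=\angle(\mathbf v,-\mathbf n)$ be the effective lead angle. Then
$$\dot r=-\cos\sigma,\qquad |\dot{\mathbf n}|=\frac{\sin\sigma}{r}.\tag{2}$$

**Assumption 1.** The autopilot is ideal and the seeker axis coincides with the velocity. The FOV constraint is therefore $\sigma\le\alpha$, where $0<\alpha<\pi/2$. The launch state $(\mathbf x_0,\mathbf v_0)$ satisfies it.

**Definition 1.** A *flight* is a solution of (1) from the launch state that first reaches the origin at some time $T$ and has $\sigma\le\alpha$ before then. Its *impact time* is $T$ and its *impact direction* is $\mathbf v(T)$. The set of impact times of flights with impact direction $\mathbf d$ is denoted by $\mathcal T(\mathbf d)$.

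**Problem 1.** Determine $\mathcal T(\mathbf d)$ for each unit vector $\mathbf d$.

Fix $\mathbf d$ and put $\mathbf z=-\mathbf d$. A flight has impact direction $\mathbf d$ exactly when $\mathbf n(t)\to\mathbf z$ as $t\to T$. Let $\theta=\angle(\mathbf n,\mathbf z)\in[0,\pi]$, which is the angle between the LOS and $\mathbf d$. The subscript $0$ denotes values at launch.

We write $a=\sin\alpha$ and $c=\cos\alpha$, and we use the mutually inverse functions
$$\Theta(r)=\alpha+\tan\alpha\,\ln\frac r{2a},\qquad \rho(\theta)=2a\exp\big((\theta-\alpha)\cot\alpha\big).\tag{3}$$

## 3 Main Results

We begin by separating a flight into its lead angle history and the motion of its LOS. Since $\dot r\le-c$, the range can serve as the independent variable.

A *profile* is a Lipschitz function $h$ on $[0,r_0]$ with $0\le h(r)\le ar$ and $|dh/dr|\le r$ a.e. For a profile, put $\sigma=\arcsin(h/r)$ and
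$$T[h]=\int_0^{r_0}\sec\sigma\,dr,\qquad L[h]=\int_0^{r_0}\frac{\tan\sigma}{r}\,dr.\tag{4}$$
Both integrands increase with $h$. They are bounded because $h\le r^2/2$.

The curve drawn by $\mathbf n$ on the unit sphere is called the *trace*. A prime denotes differentiation with respect to its arc length. Its unit tangent $\mathbf e$ and geodesic curvature $\kappa$ satisfy $\mathbf n'=\mathbf e$ and $\mathbf e'=-\mathbf n+\kappa\,\mathbf n\times\mathbf e$.

**Lemma 1.**

(a) Along any flight, $h=r\sin\sigma$ is a profile. The impact time is $T[h]$ and the trace has length $L[h]$. In particular, $L[h]\ge\theta_0$ if the impact direction is $\mathbf d$.

(b) Conversely, take a profile $h$ and a spherical curve of length $L[h]$ with bounded geodesic curvature. Let $\mathbf n$ traverse the curve at the rate $|d\mathbf n/dr|=\tan\sigma/r$. Then $\mathbf x=r\mathbf n$ is a flight with initial velocity $-\cos\sigma_0\,\mathbf n_0+\sin\sigma_0\,\mathbf e_0$, provided that
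$$\Big(\frac1r\frac{dh}{dr}\Big)^2+\Big(\frac{\kappa\sin^2\sigma}{r}\Big)^2\le1\quad\text{a.e.}\tag{5}$$

*Proof.* (a) The function $h=|\mathbf x\times\mathbf v|$ is Lipschitz. From $h^2=r^2-(\mathbf x\cdot\mathbf v)^2$ we get $h\dot h=-(\mathbf x\cdot\mathbf v)(\mathbf x\cdot\dot{\mathbf v})$. Since $\dot{\mathbf v}\perp\mathbf v$, we have $|\mathbf x\cdot\dot{\mathbf v}|\le h$. Also $\dot h=0$ a.e. on $\{h=0\}$. Hence $|\dot h|\le r\cos\sigma$, and the claims follow from (2).

(b) The unit velocity is $\mathbf v=-\cos\sigma\,\mathbf n+\sin\sigma\,\mathbf e$. Using $dh/dr=\sin\sigma-r\dot\sigma$, we find
$$\dot{\mathbf v}=-\frac1r\frac{dh}{dr}\,(\sin\sigma\,\mathbf n+\cos\sigma\,\mathbf e)+\frac{\kappa\sin^2\sigma}{r}\,\mathbf n\times\mathbf e .$$
Thus (5) is the acceleration bound. ∎

In particular, every profile can be flown in a plane by taking $\kappa=0$. In such a flight, pieces with $dh/dr=\pm r$ are arcs of unit circles, pieces with constant $h$ are segments, and pieces with $h=ar$ are logarithmic spirals.

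Every profile with $h(r_0)=h_0=r_0\sin\sigma_0$ satisfies $h\le H\le F$, where
$$F(r)=\min\{ar,\ r^2/2\},\qquad H(r)=\min\{F(r),\ h_0+(r_0^2-r^2)/2\}.\tag{6}$$
For $r_0\ge3$, direct integration gives $L[F]=\Theta(r_0)$. The profile $H$ then consists of a first arc on $[r_1,r_0]$, a spiral on $[2a,r_1]$ and a last arc on $[0,2a]$, where
$$r_1=\sqrt{r_0^2+2h_0+a^2}-a>r_0-1 .$$
On the first arc the vector $(r\cos\sigma,\,1+h)$ rotates at unit rate. Hence no flight lasts longer than
$$T_{\max}:=T[H]=\arctan\frac{r_0\cos\sigma_0}{1+h_0}-\arctan\frac{cr_1}{1+ar_1}+\frac{r_1-2a}{c}+2\alpha.\tag{7}$$
This is the duration of the familiar planar turn–hold–turn flight, and we claim no novelty for the bound itself.

We also need to know how quickly the margin $r-\rho(\theta)$ can shrink. While $\sigma\le\alpha$, (2) gives $|d\theta/dr|\le\tan\alpha/r$, so
$$r\rho(\theta)\le r_0\rho(\theta_0).\tag{8}$$
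Suppose that $r_0-\rho(\theta_0)\ge\mu$ and $r=r_0-\delta$ with $0\le\delta\le\mu/2$. Then $r(r-\rho(\theta))\ge r^2-r_0(r_0-\mu)\ge r_0(\mu-2\delta)$, and therefore
$$r-\rho(\theta)\ge\mu-2\delta.\tag{9}$$

**Lemma 2.** Let $E$ be a profile, and put $E_b=\min\{b,E\}$ for $0\le b\le\max E$. Then $E_b$ is a profile, and $L[E_b]$ increases continuously and strictly from $0$ to $L[E]$. Every profile $h\le E$ satisfies
$$T[h]-T[E_b]\ge b\,\big(L[h]-L[E_b]\big).\tag{10}$$

*Proof.* The first two claims follow from the definitions. The derivative of $\sec\sigma-(b/r)\tan\sigma$ with respect to $\sigma$ is $(\sin\sigma-b/r)/\cos^2\sigma$. Subject to $0\le r\sin\sigma\le E(r)$, this expression is therefore least at $r\sin\sigma=E_b(r)$. Integration over $r$ gives (10). ∎

### 3.1 Derivation of the Longest Flights

A flight of duration $T_{\max}$ must have the profile $H$. Its two arcs use all the available acceleration. On the spiral, however, (5) only requires
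$$|\kappa|\le K(r):=\frac{\sqrt{r^2-a^2}}{a^2}.\tag{11}$$
The next theorem shows that this freedom is enough to select the impact direction.

**Theorem 1.** Let $r_0\ge18.9$, and suppose that either

(i) $r_0\ge\rho(\theta_0)+5.8$, or

(ii) $\sigma_0=0$ and $\theta_0\le L[H]$.

Then $T_{\max}\in\mathcal T(\mathbf d)$.

*Proof.* We use the profile $H$ and take $\kappa=0$ on both arcs. When $\sigma_0=0$ the initial tangent $\mathbf e_0$ is free, and we point it along a shortest great-circle arc to $\mathbf z$, or arbitrarily if $\theta_0=0$. Let $\theta_1$ be the value of $\theta$ at $r=r_1$. Note that $r_1>17.9$.

On the spiral, the length of trace still to be drawn is $s=\Theta(r)\ge\alpha$. Define the angle $\chi$ by
$$\mathbf z=\cos\theta\,\mathbf n+\sin\theta\,(\cos\chi\,\mathbf e+\sin\chi\,\mathbf n\times\mathbf e).$$
Differentiation gives
$$\theta'=-\cos\chi,\qquad \chi'=\sin\chi\cot\theta-\kappa,\qquad (s-\theta)'=-(1-\cos\chi).\tag{12}$$
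By the symmetry $(\chi,\kappa)\mapsto(-\chi,-\kappa)$, we may assume that $\chi\in[0,\pi]$ at $r_1$. If $\theta_1=\pi$ we set $\chi=0$, and if $\theta_1=0$ we set $\chi=\pi$. These are the values along the great circle leaving the point.

It suffices to reach, under (11), a state with $\chi=0$ and $s=\theta\ge\alpha$. From there a great circle ends exactly at $\mathbf z$. Put
$$k=K(2a)=\frac{\sqrt3}{a},\qquad k_1=\begin{cases}k,&\alpha\le\pi/3,\\2k,&\alpha>\pi/3,\end{cases}\qquad \beta=\alpha+\frac1k+\frac1{k_1}.$$
If $\alpha\le\pi/3$, then $\beta\le\pi/3+1<\pi-\alpha$. In all cases $\beta\le\pi/2+\sqrt3/2$, so
$$\beta+0.16a<5\pi/6.\tag{13}$$

*Step 1: fast turns.* A *fast turn* either uses $\kappa=K$ to decrease $\chi$ while $\theta\ge\alpha$, or uses $\kappa=-K$ to increase $\chi$ while $\theta\le5\pi/6$. In both cases the term $\sin\chi\cot\theta$ opposes the turn by at most $2/a$. For $r\ge16$, the angle $\chi$ therefore moves in the intended direction with
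$$|\chi'|\ge K-\frac2a\ge\frac{0.85\,r}{a^2}.$$
Consequently,
$$\Big|\frac{d\chi}{dr}\Big|\ge\frac{0.85}{ac}\ge1.7,\qquad \Big|\frac{d\theta}{d\chi}\Big|\le0.08\,a\,|\cos\chi| .$$
So fast turns that start at $r_1$ and change $\chi$ by at most $\pi$ in total use less than $1.9$ of range, and they end with $r>16$. During one fast turn, $\theta$ rises by at most $0.08a$ and falls by at most $0.08a$.

The identity $(\sin\theta\sin\chi)'=-\kappa\sin\theta\cos\chi$ shows that a decreasing turn cannot run into $\theta=\pi$ and that an increasing turn cannot run into $\theta=0$. Hence (12) stays regular.

*Step 2: slow turns.* We may also prescribe $\chi$ and obtain $\kappa=\sin\chi\cot\theta-\chi'$ from (12). Suppose that $0\le\chi\le k(s-\alpha)$. Then
$$r/a=2\exp\big((s-\alpha)\cot\alpha\big)\ge2+c\chi .$$
Since $\sqrt{w^2-1}\ge\sqrt3+w-2$ for $w\ge2$, it follows that $K\ge k+\chi\cot\alpha$. Thus (11) holds in each of the following situations:

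- (A) $\chi'\in\{0,-k\}$ and $\alpha\le\theta\le5\pi/6$. Here $-\sqrt3\le\kappa\le k+\chi\cot\alpha$.
- (B) $\chi'=k$ and $\alpha\le\theta\le\pi-\alpha$. Here $|\kappa|\le k+\chi\cot\alpha$.

Pieces with $\chi\equiv0$ or $\chi\equiv\pi$ are great circles and always satisfy (11).

*Step 3: the case $\theta_1\ge\beta+0.08a$.* Decrease $\chi$ to $0$ by a fast turn. The resulting state has $\theta_2\ge\beta$ and $r_2>16$.

It also has $s_2\ge\theta_2$. Under (i) this follows from (9), because $r_0-r_2<2.9$. Under (ii), the first arc draws a trace of length at most $\alpha$, since $\dot\sigma=1+|\dot{\mathbf n}|$ on it. As $\theta_1>\alpha$, the trace has not passed $\mathbf z$. So $\chi=0$ already at $r_1$, and $s_2-\theta_2=L[H]-\theta_0\ge0$.

Write $u=s-\alpha$. For a parameter $u_1\ge0$, define
$$\chi(u)=\min\{ku,\ \pi/2,\ k_1\max(u_1-u,0)\},\qquad \theta(u)=\alpha+\int_0^u\cos\chi .$$
Then $\alpha\le\theta(u)\le\beta$ on $[0,u_1]$. The integral $\int_0^{u_1}(1-\cos\chi)$ is continuous in $u_1$, vanishes at $u_1=0$, and is unbounded. Choose $u_1$ so that it equals $s_2-\theta_2$.

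For $u_2=s_2-\alpha$ we obtain $u_2-u_1=\theta_2-\theta(u_1)\ge0$. Hence $\chi(u_2)=0$ and $\theta(u_2)=\theta_2$. As $u$ falls from $u_2$ to $0$, this trace leads from the current state to $\chi=0$, $s=\theta=\alpha$.

It remains to check (11). By Step 2, the only piece not yet covered is the one with $\chi'=2k$, which occurs when $\alpha>\pi/3$. There $\pi/3<\theta\le\pi/2+\sqrt3/2$, so $|\cot\theta|\le1.2$ and $|\kappa|\le4.7/a$. By the last equation of (12), the trace drawn between $r_2$ and the end of this piece has length at most
$$(\pi-\alpha)+\frac{\pi/2-1}{2k}<2.26 .$$
On this piece, therefore, $r/a\ge16\exp(-2.26\cot\alpha)/\sin\alpha$. The right side increases with $\alpha$ and exceeds $5$ at $\alpha=\pi/3$. So $K>\sqrt{24}/a>4.7/a$, as required.

*Step 4: the case $\theta_1<\beta+0.08a$.* If $\chi>\pi/2$ and $\theta_1\ge\alpha$, first decrease $\chi$ to $\pi/2$ by a fast turn. Then, in every case, increase $\chi$ by a fast turn, and continue along a great circle if $\chi$ reaches $\pi$. Stop this second stage at the first instant, possibly its initial one, at which
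$$\chi\ge\pi/2\qquad\text{and}\qquad \varphi:=\theta-\frac{\sin\chi}{k}\ge\alpha .$$
Up to that instant $\theta\le\beta+0.16a$, so Step 1 applies by (13). The fast turns total at most $\pi$, and the great-circle piece has length at most $\alpha$. The range at the stop therefore exceeds $16\exp(-\alpha\cot\alpha)>16\exp(-1)>5.8$.

Put $p=\pi/\sqrt3$. Using $a\le\sqrt{2(1-c)}$ and maximizing over $c$, we get
$$\rho(\alpha+\pi/k)=2a\exp(pc)\le\frac{2\exp(p-1/2)}{\sqrt p}<5.6 .$$
Hence $s>\alpha+\pi/k$ at the stop.

At the stop, either $\varphi=\alpha$, or $\chi=\pi/2$ and $\theta\le\beta+0.16a\le\alpha+2.28/k$. In both cases,
$$\varphi+\frac\chi k\le\alpha+\frac\pi k<s,\qquad \varphi+\frac1k<\frac{5\pi}6 .$$
Let $\Delta=s-\varphi-\chi/k>0$, evaluated at the stop. Now decrease $\chi$ at rate $k$ to $\pi/2$, hold $\chi=\pi/2$ over a length $\Delta$, and decrease $\chi$ at rate $k$ to $0$.

By (12), $\varphi$ is constant during these three pieces. Thus $\alpha\le\theta<5\pi/6$ and $s\ge\varphi+\chi/k\ge\alpha+\chi/k$ throughout, and (A) applies. The final state has $\chi=0$ and $s=\theta=\varphi\ge\alpha$. ∎

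**Remark 1.** The quantity $s-\theta$ is the spherical counterpart of the range error of [1, 4], and by (12) it obeys the same equation, with $\chi$ in the role of the lead angle. The construction removes this error by letting the LOS circle around the desired direction.

**Remark 2.** Theorem 1 depends on leaving the plane. If $\sigma_0>0$, exactly one flight of duration $T_{\max}$ stays in a plane through the target, so such flights offer a single impact direction.

### 3.2 Derivation of the Shortest Flight

We split a flight at a sphere $|\mathbf x|=R$ and bound each part from below. The outer bound ignores the FOV, and the inner bound ignores the incoming heading. We then show that the best combination of the two is a flight.

Assume $r_0\ge\max\{8,\rho(\theta_0)+4\}$. Since $(r_0-2)^2>r_0(r_0-4)$, we can fix $R$ with
$$\max\big\{5.5,\ \sqrt{r_0\rho(\theta_0)}\big\}<R<r_0-2.\tag{14}$$

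*The outer part.* For $|\mathbf y|<r_0-2$, write $\mathbf y-\mathbf x_0=p\,\mathbf v_0+q\,\mathbf N$, where $q\ge0$ and $\mathbf N\perp\mathbf v_0$ is a unit vector. Define
$$\lambda=\sqrt{p^2+q^2-2q},\qquad \gamma=2\arctan\frac q{p+\lambda},$$
$$D(\mathbf y)=\gamma+\lambda,\qquad \mathbf m(\mathbf y)=\cos\gamma\,\mathbf v_0+\sin\gamma\,\mathbf N.\tag{15}$$
Here $\lambda>0$ because $|\mathbf y-\mathbf x_0|>2$. If $p\le0$, then $q>2$, since otherwise $\mathbf y\cdot\mathbf n_0\ge r_0-2$. Hence $p+\lambda>0$ and $0\le\gamma<\pi$.

The *arc–line path* turns from $\mathbf v_0$ to $\mathbf m$ on a unit circle and then runs straight for a length $\lambda$. It ends at $\mathbf y$, because
$$\mathbf y-\mathbf x_0=\sin\gamma\,\mathbf v_0+(1-\cos\gamma)\mathbf N+\lambda\,\mathbf m.\tag{16}$$
Its optimality is classical [14, 16], and we include the short proof.

**Lemma 3.** Every solution of (1) from the launch state needs time at least $D(\mathbf y)$ to reach $\mathbf y$. The function $D$ is $C^1$ on $\{|\mathbf y|<r_0-2\}$, with $\nabla D=\mathbf m$.

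*Proof.* At time $\tau$, the angle between $\mathbf v$ and $\mathbf m$ is at least $\max(\gamma-\tau,0)$. If $\mathbf y$ is reached at time $t$, then
$$\sin\gamma+\lambda=\mathbf m\cdot(\mathbf y-\mathbf x_0)\le\int_0^t\cos\big(\max(\gamma-\tau,0)\big)\,d\tau .$$
The integral is at most $\sin\gamma$ for $t\le\gamma$, and it equals $\sin\gamma+t-\gamma$ for $t\ge\gamma$. So $t\ge\gamma+\lambda$.

Where $q>0$, differentiating (16) gives $\mathbf m\cdot d\mathbf y=d\gamma+d\lambda$. Both $D$ and $\mathbf m$ are continuous across the line $q=0$, so $\nabla D=\mathbf m$ there too. ∎

*The inner part.* Apply Lemma 2 to $F$ on $[0,R]$. For $0\le\theta\le\Theta(R)$, define $b(\theta)\in[0,aR]$ and $U(\theta)$ by
$$L[F_{b(\theta)}]=\theta,\qquad U(\theta)=T[F_{b(\theta)}].\tag{17}$$
For $\theta>\Theta(R)$, put $b(\theta)=aR$ and extend $U$ linearly with slope $aR$.

**Lemma 4.** The function $U$ is $C^1$, with $dU/d\theta=b(\theta)$. For distinct unit vectors $\mathbf n$ and $\tilde{\mathbf n}$,
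$$U(\angle(\tilde{\mathbf n},\mathbf z))-U(\angle(\mathbf n,\mathbf z))<R\,|\tilde{\mathbf n}-\mathbf n|.\tag{18}$$

*Proof.* For $\theta<\tilde\theta\le\Theta(R)$, two applications of (10) place the difference quotient of $U$ between $b(\theta)$ and $b(\tilde\theta)$. Since $b$ is continuous, the first claim follows.

Let $b=R\sin\omega$ with $0<\omega\le\alpha$. Then $F_b\ge\min\{r\sin\omega,\ r^2/2\}$ on $[0,R]$. Since $\ln(R/2)>1$,
$$L[F_b]\ge\omega+\tan\omega\,\ln\frac R{2\sin\omega}>2\omega .$$
Hence $b(\theta)<R\sin(\theta/2)$ for $0<\theta\le\pi$. For $0\le\theta<\tilde\theta\le\pi$, this gives
$$U(\tilde\theta)-U(\theta)<\int_{\pi-(\tilde\theta-\theta)}^{\pi}R\sin\frac t2\,dt=2R\sin\frac{\tilde\theta-\theta}2 .$$
The triangle inequality on the sphere and the monotonicity of $U$ now give (18). ∎

**Theorem 2.** Let $r_0\ge\max\{8,\rho(\theta_0)+4\}$, and let $R$ satisfy (14). The least element of $\mathcal T(\mathbf d)$ is
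$$T_{\min}(\mathbf d)=\min_{|\mathbf n|=1}\Big[D(R\mathbf n)+U\big(\angle(\mathbf n,\mathbf z)\big)\Big].\tag{19}$$
It is attained by a unit circular arc, a segment, a logarithmic spiral and a unit circular arc, in this order, where some pieces may be absent. The last three lie in a plane through the target. On the stated set of launch states, $T_{\min}(\mathbf d)$ depends continuously on the launch state.

*Proof.* Denote the bracket in (19) by $\Phi(\mathbf n)$.

*Lower bound.* A flight with impact direction $\mathbf d$ crosses the sphere at some point $R\mathbf n$. By Lemma 3, it does so no earlier than $D(R\mathbf n)$. Its remaining profile satisfies $h\le F$ and $L[h]\ge\angle(\mathbf n,\mathbf z)$. By (10), the remaining time is at least $U(\angle(\mathbf n,\mathbf z))$. So the impact time is at least $\min\Phi$.

*The velocities match at a minimizer.* Let $\mathbf n_*$ minimize $\Phi$. Put $\mathbf y=R\mathbf n_*$, $\theta_*=\angle(\mathbf n_*,\mathbf z)$, $b=b(\theta_*)$ and $\mathbf m=\mathbf m(\mathbf y)$.

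At $-\mathbf z$, the second term of $\Phi$ has derivative $-b(\pi)<0$ in every unit direction, while the first term is differentiable. So $\mathbf n_*\ne-\mathbf z$. The second term therefore has gradient $-b\,\mathbf e$ at $\mathbf n_*$, where $\mathbf e$ is the unit tangent toward $\mathbf z$. If $\mathbf n_*=\mathbf z$, then $b=0$ and $\mathbf e$ is arbitrary. Stationarity and Lemma 3 give
$$\mathbf m=\pm\sqrt{1-b^2/R^2}\;\mathbf n_*+\frac bR\,\mathbf e.\tag{20}$$

Suppose that the sign is positive. The arc–line path then leaves the ball $|\mathbf x|\le R$ at $\mathbf y$. Its arc stays within distance $2$ of $\mathbf x_0$ and so lies outside the ball. Its segment therefore enters the ball at some point $R\tilde{\mathbf n}\neq\mathbf y$. Lemma 3 gives $D(R\tilde{\mathbf n})\le D(\mathbf y)-R|\tilde{\mathbf n}-\mathbf n_*|$. With (18), this yields $\Phi(\tilde{\mathbf n})<\Phi(\mathbf n_*)$, a contradiction. So the sign in (20) is negative.

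*The outer part respects the FOV.* Along the segment the range decreases, $h=b$ and $r\ge R$. Hence $\sigma\le\alpha$ there.

On the arc, put $G=-\mathbf x\cdot\mathbf v-cr=r(\cos\sigma-c)$. Since $\ddot{\mathbf v}=-\mathbf v$, we have $\ddot G+G=-c(\ddot r+r)$. Moreover,
$$\ddot r=\frac{1-\dot r^2+\mathbf x\cdot\dot{\mathbf v}}r\ge-1\qquad\text{and}\qquad r>1,$$
so $\ddot G+G\le0$. The function $G$ is nonnegative at both ends of the arc. As $\gamma<\pi$, the Dirichlet Green's function of $-(d^2/dt^2+1)$ on $[0,\gamma]$ is nonnegative, and so are $\sin t$ and $\sin(\gamma-t)$. Hence $G\ge0$ on the whole arc.

*Completion of the flight.* We may now apply (8) to the arc–line path. With (14), it gives $\rho(\theta_*)<R$, that is, $\theta_*<\Theta(R)$. So $U(\theta_*)$ is the duration of the planar flight with profile $F_b$ whose trace is the shortest arc from $\mathbf n_*$ to $\mathbf z$. By (20), the initial velocity of that flight is $\mathbf m$. The two parts therefore join to form a flight of duration $\Phi(\mathbf n_*)$ with the stated shape.

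Finally, the inequalities in (14) are strict, so one $R$ serves for all nearby launch states. By (15), $\Phi$ is jointly continuous in $\mathbf n$ and the launch state. Its minimum is therefore continuous. ∎

### 3.3 Achievable Impact Times and Directions

It remains to show that no time between the two extremes is missing. We first treat launches along the LOS. The idea is to narrow the FOV until the shortest and longest flights coincide.

**Proposition 1.** Let $\sigma_0=0$ and $r_0\ge18.9$. If $\theta_0>L[H]$, then $\mathcal T(\mathbf d)$ is empty. Otherwise,
$$\mathcal T(\mathbf d)=\big[\,T[H_b],\ T_{\max}\big],$$
where $b\in[0,\max H]$ is determined by $L[H_b]=\theta_0$.

*Proof.* Lemma 1(a) gives the first claim. Together with (10), it also shows that $\mathcal T(\mathbf d)$ lies in the stated interval.

For $0<\omega\le\alpha$, let $H^\omega$ be the profile $H$ of (6) with $\alpha$ replaced by $\omega$. A flight for the FOV bound $\omega$ is also a flight for the bound $\alpha$. The quantities $L[H^\omega]$ and $T[H^\omega]$ are continuous and increasing in $\omega$. As $\omega\to0$, they tend to $0$ and $r_0$, respectively.

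If $\theta_0=0$, Theorem 1(ii) gives $T[H^\omega]\in\mathcal T(\mathbf d)$ for every $\omega$, and the straight flight gives $r_0$. This proves the claim in that case.

If $\theta_0>0$, choose $\omega_*$ with $L[H^{\omega_*}]=\theta_0$. For $\omega\in[\omega_*,\alpha]$, let $b_\omega\in[0,\max H^\omega]$ be the unique solution of $L[H^\omega_{b_\omega}]=\theta_0$. By uniqueness and compactness, $b_\omega$ is continuous in $\omega$. Consider the two continuous functions
$$\omega\mapsto T[H^\omega_{b_\omega}],\qquad \omega\mapsto T[H^\omega].$$
The first takes values in $\mathcal T(\mathbf d)$, by flying the profile in a plane toward $\mathbf z$. The second does so by Theorem 1(ii). They agree at $\omega_*$, and at $\omega=\alpha$ they equal $T[H_b]$ and $T_{\max}$. Their ranges therefore cover the interval. ∎

We can now state the principal result.

**Theorem 3.** Let $0<\alpha<\pi/2$, $\sigma_0\le\alpha$ and $r_0\ge20$. Let $\mathbf d$ make the angle $\theta_0$ with the initial LOS.

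(a) If $r_0<\rho(\theta_0)$, then $\mathcal T(\mathbf d)$ is empty.

(b) If $r_0\ge\rho(\theta_0)+8$, then
$$\mathcal T(\mathbf d)=[\,T_{\min}(\mathbf d),\ T_{\max}\,],$$
where $T_{\min}(\mathbf d)$ is given by (19) and $T_{\max}$ by (7).

(c) If $\rho(\theta_0)\le r_0<\rho(\theta_0)+8$, then $\mathcal T(\mathbf d)\subset[\,T_{\max}-11\sin\alpha\tan\alpha,\ T_{\max}\,]$.

*Proof.* (a) A flight with impact direction $\mathbf d$ has $\theta_0\le L[h]\le L[F]=\Theta(r_0)$.

(b) By Theorem 2 and (7), $\mathcal T(\mathbf d)$ lies in the stated interval.

For the converse, consider the planar arc $h=h_0-(r_0^2-r^2)/2$, which turns toward the target at full acceleration. It respects the FOV, because $h-ar$ decreases as $r$ decreases. It reaches $\sigma=0$ at some time $t_*$, at the range $\sqrt{r_0^2-2h_0}\ge r_0-1.1$.

Let $P_t$ be the state on this arc at time $t\in[0,t_*]$. By (9), every $P_t$ satisfies $r\ge18.9$ and $r\ge\rho(\theta)+5.8$. Theorems 1 and 2 thus apply with $P_t$ as the launch state. It follows that
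$$f(t)=t+T_{\min}(\mathbf d;P_t)\qquad\text{and}\qquad g(t)=t+T_{\max}(P_t)$$
are continuous functions with values in $\mathcal T(\mathbf d)$. Proposition 1, applied at $P_{t_*}$, gives $[f(t_*),g(t_*)]\subset\mathcal T(\mathbf d)$.

The union of this interval with the ranges of $f$ and $g$ is connected. It contains $f(0)=T_{\min}(\mathbf d)$ and $g(0)=T_{\max}$, and hence every time between them.

(c) Apply (10) with $E=F$ and $b=ar_0$. A flight with impact direction $\mathbf d$ satisfies
$$T[h]\ge T[F]-ar_0\big(\Theta(r_0)-\theta_0\big)\ge T_{\max}-a\tan\alpha\cdot r_0\ln\frac{r_0}{r_0-8}.$$
The factor $r_0\ln(r_0/(r_0-8))$ decreases with $r_0$ and is less than $11$ at $r_0=20$. ∎

**Corollary 1.** If $r_0\ge\max\{20,\rho(\pi)+8\}$, then for every launch heading within the FOV and every direction $\mathbf d$, the time $T$ is achievable if and only if $T_{\min}(\mathbf d)\le T\le T_{\max}$. For $\alpha\ge48^\circ$, the condition $r_0\ge20$ suffices.

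*Proof.* The first claim follows from Theorem 3(b), since $\rho(\theta_0)\le\rho(\pi)$. For the second, $\partial_\alpha\ln\rho(\pi)=-(\pi-\alpha)/a^2<0$, and $\rho(\pi)<12$ at $\alpha=48^\circ$. ∎

**Remark 3.** Suppose that several vehicles, each with an assigned direction, satisfy the hypotheses of Theorem 3(b). Leaving mutual collisions aside, they can arrive together exactly when the largest of their minimum times does not exceed the smallest of their maximum times, measured on a common clock. The assignment of directions affects only the minimum times.

**Remark 4.** The constants 20 and 8 have not been optimized, but some margin is necessary. If $\sigma_0<\alpha$, then $L[H]<\Theta(r_0)$, so a direction with $\rho(\theta_0)=r_0$ cannot be achieved. Case (c) concerns a band of directions of angular width less than $11\tan\alpha/r_0$. For $\sigma_0>0$, we have not determined $\mathcal T(\mathbf d)$ exactly in this band.

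## 4 Performance Study

We evaluate the formulas for the engagement of [1], which has $V_{\rm m}=250$ m/s, a launch range of $10\sqrt2$ km and $\alpha=60^\circ$. We bound the norm of the acceleration by $10g$, which is stricter than the per-axis bound of $10g$ used there.

The turning radius is 637.1 m and the time unit is 2.548 s, so $r_0=22.2$. Corollary 1 applies, and every impact direction is achievable. Table 1 lists the intervals of Proposition 1 for a launch along the LOS.

**Table 1.** Achievable impact times for a launch along the LOS.

| Angle $\theta_0$ | Minimum time (s) | Maximum time (s) |
|---|---|---|
| $0^\circ$ | 56.6 | 107.9 |
| $90^\circ$ | 58.1 | 107.9 |
| $180^\circ$ | 65.7 | 107.9 |

For the launch heading used in [1], $\cos\sigma_0=3/4$, and (7) gives a maximum of 109.4 s for every impact direction. The range guaranteed in [1] is $(59.19,\,86.27)$ s, with the direction left free. That range belongs to a specific feedback law. The values here are the limits for ideal flights, with no autopilot lag and no terrain.

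## 5 Conclusion

For launch ranges of at least 20 turning radii, we determined the exact set of impact times for every impact direction whose necessary range $\rho(\theta_0)$ is exceeded by 8 turning radii. The set is an interval. Its lower end is attained by a flight of at most four pieces. Its upper end is independent of the direction, because the velocity can be rotated about the LOS without changing the lead angle.

At these ranges, the description covers all directions when $\alpha\ge48^\circ$, when $r_0\ge\rho(\pi)+8$, or when the launch is along the LOS. Shorter ranges, the band of Theorem 3(c) for other launch headings, and a robust feedback law covering the interior of the achievable set remain open.
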